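# Beyond Sequential Feedback: Greedy Guarantees from the Adaptive Submodularity Ratio in Nearly $\sqrt{k}$ Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Fujii and Sakaue proved that the adaptive greedy policy is a $(1-e^{-\gamma})$-approximation for selecting $k$ out of $n$ elements, where $\gamma$ is the adaptive submodularity ratio. Their policy waits for feedback after every selection. Under the same hypothesis, we show that $O(\epsilon^{-2}\sqrt{k\log n})$ rounds of feedback suffice for a $(1-e^{-\gamma}-\epsilon)$-approximation to the best fully sequential policy. The states may be arbitrarily correlated, and the bound does not depend on the range of the objective. For every fixed $\gamma<1$ and all $n\ge k^3$, we determine the number of rounds needed up to a factor $O(\sqrt{\log k})$. More generally, the worst-case fraction of the optimum attainable in $r$ rounds is $\min\{1,r^2/k\}$ up to logarithmic factors.

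## 1 Introduction

In many adaptive decision problems, the slow step is waiting for an outcome. An advertiser must let a campaign run before seeing its effect, and a sensor must be installed before it can be read. It is then desirable to make many selections at once and collect their outcomes together.

The analysis of greedy policies for such problems began with *adaptive submodularity* (Golovin & Krause, 2011). Fujii & Sakaue (2019) extended it to a much larger class through the *adaptive submodularity ratio* $\gamma$. Their main theorem says that $\ell$ greedy steps collect a $1-\exp(-\gamma\ell/k)$ fraction of the value of any policy that makes $k$ selections. For $\ell=k$, this factor cannot be raised by a constant with polynomially many value queries, even for deterministic objectives (Harshaw et al., 2019).

The theorem can, however, be improved in its use of feedback, since the greedy policy needs one round per selection. For $\gamma=1$, Esfandiari et al. (2021) reduced the number of rounds to $O(\log n\log k)$. Their setting guarantees that a marginal gain never recovers once it has dropped. When $\gamma<1$, a worthless element can later become the best one. To our knowledge, no constant-factor guarantee with $o(k)$ rounds was known from a bound on $\gamma<1$ alone.

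**Table 1.** Rounds of feedback for $k$ selections, with $\epsilon$ fixed. Ratios are relative to the best fully sequential policy. The last row assumes $n\ge k^3$.

| Hypothesis | Approximation ratio | Rounds | Reference |
|---|---|---|---|
| $\gamma=1$ | $1-1/e-\epsilon$ | $O(\log n\log k)$ | Esfandiari et al. (2021) |
| any $\gamma$ | $1-e^{-\gamma}$ | $k$ | Fujii & Sakaue (2019) |
| any $\gamma$ | $1-e^{-\gamma}-\epsilon$ | $O(\min\{k,\sqrt{k\log n}\})$ | Corollary 1 |
| fixed $\gamma<1$ | any constant | $\Omega(\min\{k,\sqrt{k\log n/\log k}\})$ | Theorem 4 |

**Our Contribution.**

- We prove the guarantee of Fujii and Sakaue, with $\gamma$ replaced by $(1-\epsilon)\gamma$, for a greedy algorithm that observes feedback only at a sparse random set of times. Their assumptions on the objective and the prior are unchanged (Theorem 1).
- For bounded objectives we give an explicit error term for every batch size. It vanishes at batch size one, where the statement is their theorem (Theorem 2).
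- We bound the adaptivity gap of $r$-round policies for every $r$, with no assumption on the supermodularity ratio (Theorem 3).
- We show that this bound is tight up to a factor $O(\log k)$ for every fixed $\gamma<1$. In particular, the polylogarithmic number of rounds available at $\gamma=1$ is unavailable at any smaller constant (Theorem 4).

**Organization.** Section 2 fixes notation, and Section 3 defines rounds of feedback. Section 4 presents the algorithm and its guarantees. Section 5 treats adaptivity gaps, Section 6 gives applications, and Section 7 discusses related work. The appendices contain all proofs.

## 2 Preliminaries

**Adaptive Stochastic Optimization.** Let $V$ be a set of $n\ge2$ elements and $\mathcal Y$ a finite set of states. A realization $\Phi\colon V\to\mathcal Y$ is drawn from a known prior $p$, and selecting $v$ allows us to observe $\Phi(v)$. A partial realization $\psi$ records the states of a set $\mathrm{dom}(\psi)$. We write $\Phi\sim\psi$ when $\Phi$ agrees with $\psi$, and we consider only partial realizations of positive probability.

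A policy $\pi$ is a decision tree, and $E(\pi,\phi)$ is the set it selects under $\phi$. For an objective $f\colon2^V\times\mathcal Y^V\to\mathbb R_{\ge0}$, its value is
$$f_{\rm avg}(\pi)=\mathbb E[f(E(\pi,\Phi),\Phi)].$$
Let $\Pi_k$ be the set of policies that always select at most $k$ elements, and let $\mathrm{OPT}=\max_{\pi\in\Pi_k}f_{\rm avg}(\pi)$. A randomized policy is a mixture of policies, drawn independently of $\Phi$. The budgets $k$ and $\ell$ lie between $1$ and $n$.

**Expected Gains and Adaptive Monotonicity.** For a set $S$, define
$$\Delta(S|\psi)=\mathbb E[f(\mathrm{dom}(\psi)\cup S,\Phi)-f(\mathrm{dom}(\psi),\Phi)\mid\Phi\sim\psi].$$
We obtain $\Delta(v|\psi)$ by taking $S=\{v\}$, and $\Delta(\pi|\psi)$ by taking $S=E(\pi,\Phi)$ inside the expectation. The function $f$ is *adaptive monotone* if $\Delta(v|\psi)\ge0$ for all $v$ and $\psi$.

**Adaptive Submodularity Ratio.** The ratio $\gamma_{\ell,k}$ of Fujii & Sakaue (2019) is the largest $\gamma\in[0,1]$ such that
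$$\gamma\,\Delta(\pi|\psi)\le\mathbb E\Big[\sum_{v\in E(\pi,\Phi)}\Delta(v|\psi)\ \Big|\ \Phi\sim\psi\Big]\qquad\text{for all }|\psi|\le\ell,\ \pi\in\Pi_k.\tag{1}$$
By averaging, (1) also holds for randomized policies.

The *sequential greedy policy* repeatedly selects a maximizer of $\Delta(\cdot|\psi)$ and observes its state. Theorem 1 of Fujii and Sakaue states that, for adaptive monotone $f$ and every $\pi^*\in\Pi_k$, its first $\ell$ steps have value at least $(1-\exp(-\gamma_{\ell,k}\ell/k))f_{\rm avg}(\pi^*)$.

## 3 Rounds of Feedback

We use the batch model of Chen & Krause (2013) and Esfandiari et al. (2021).

**Definition 1.** A policy *uses $r$ rounds* if it selects its elements in at most $r$ batches, where each batch depends only on the states of earlier batches and on the policy's own randomness. Let $\Pi_{k,r}\subseteq\Pi_k$ be the set of such policies with at most $k$ selections.

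Thus $\Pi_{k,1}$ consists of the non-adaptive policies, and $\Pi_{k,k}=\Pi_k$. Rounds of feedback measure access to information about $\Phi$. They differ from the rounds of parallel oracle queries studied by Balkanski & Singer (2018). For example, every deterministic instance can be solved exactly in one round of feedback.

## 4 Batch Greedy Algorithm

Algorithm 1 selects greedily with respect to the feedback collected so far. It collects feedback every $b$ steps, and also at random times. It makes at most $n\ell$ calls to an oracle for the expected gain of a set. It uses $|T|$ rounds, and $\mathbb E|T|\le2\ell/b+1$. For $b=1$ it is the sequential greedy policy.

> **Algorithm 1** Batch greedy with random observation times
>
> **Input:** an oracle for $\Delta(S|\psi)$, a budget $\ell$, and an integer $b\ge1$.
>
> 1. Let $T\subseteq\{0,\dots,\ell-1\}$ contain every multiple of $b$, and each other number independently with probability $1/b$. Set $S_0=\emptyset$.
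> 2. For $t=0,\dots,\ell-1$:
>    - If $t\in T$, observe the states of $S_t$ and store them as $\psi$.
>    - Choose $v_{t+1}\in\arg\max_{v\notin S_t}\Delta(S_t\cup\{v\}|\psi)$, breaking ties in a fixed order.
>    - Set $S_{t+1}=S_t\cup\{v_{t+1}\}$.
> 3. Return $S_\ell$.

Our main result is the following.

**Theorem 1.** *Let $f$ be adaptive monotone, let $\gamma=\gamma_{\ell,k}$, and let $\epsilon\in(0,1)$. Let $\pi$ be Algorithm 1 with*
$$b\le\frac{\gamma\epsilon^2}{2500}\sqrt{\frac{\min\{k,\ell\}}{\ln n}}.$$
*Then, for every $\pi^*\in\Pi_k$,*
$$f_{\rm avg}(\pi)\ge\Big(1-\exp\Big(-\frac{(1-\epsilon)\gamma\ell}{k}\Big)\Big)f_{\rm avg}(\pi^*).$$

We have not optimized the constant, and we do not claim that the dependence on $\epsilon$ is best possible. For an additive error in the ratio, the algorithm does not need to know $\gamma$, and its number of rounds can be bounded in every execution.

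**Corollary 1.** *Let $f$ be adaptive monotone and $\epsilon\in(0,1)$. There is a randomized policy with $k$ selections and at most $nk$ oracle calls that always uses $O(\min\{k,\epsilon^{-2}\sqrt{k\ln n}\})$ rounds and has value at least $(1-e^{-\gamma_{k,k}}-\epsilon)\mathrm{OPT}$. Its parameters depend only on $n$, $k$ and $\epsilon$.*

When the range of $f$ is comparable to the optimum, a sharper bound holds.

**Theorem 2.** *Let $f$ be adaptive monotone with $f\le f_{\max}$, and let $\gamma=\gamma_{\ell,k}$. For every $b\ge1$ and $\pi^*\in\Pi_k$, the policy $\pi$ of Algorithm 1 satisfies*
$$f_{\rm avg}(\pi)\ge\big(1-e^{-\gamma\ell/k}\big)f_{\rm avg}(\pi^*)-\frac{2\gamma\,b(b-1)\ln n}{k}\,f_{\max}.$$

*Proof sketch of Theorems 1 and 2.* Consider the posterior law of a uniformly random element of $E(\pi^*,\Phi)$. By (1), a sample from the current posterior has large expected gain. The algorithm competes only with the posterior at the last observation time. If the old posterior performs much worse, then either the posterior has lost entropy or some element has an unusually large gain. The total entropy loss is at most $\ln n$, and the random observations collect a $1/b$ share of the large gains. This proves Theorem 2.

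For Theorem 1 we must also handle rare events that carry much of the value, because they contribute almost nothing to the entropy. We apply (1) to a second policy, which follows the algorithm and continues greedily only if the rare event occurs. This shows that the algorithm has already gained far more in the preceding steps than it can lose on that event. Appendices A and B give the full proofs.

## 5 Policies with Few Rounds and Adaptivity Gaps

**Definition 2.** The $r$-round adaptivity gap is
$$\mathsf{GAP}_{k,r}(f,p)=\frac{\max_{\pi\in\Pi_{k,r}}f_{\rm avg}(\pi)}{\mathrm{OPT}}.$$

For $r=1$, Fujii and Sakaue bound this quantity from below by the product of the adaptive submodularity ratio and the supermodularity ratio. The second factor can be as small as $1/k$. The next theorem shows how further rounds make up for it.

**Theorem 3.** *For every $\gamma\in(0,1]$ there is $c_\gamma>0$ such that every adaptive monotone instance with $\gamma_{k,k}\ge\gamma$ satisfies*
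$$\mathsf{GAP}_{k,r}\ge c_\gamma\min\Big\{1,\ \frac rk+\frac{r^2}{k\ln n}\Big\}\qquad(1\le r\le k).$$

This bound is tight up to a factor $O(\ln k)$.

**Theorem 4.** *Let $\gamma\in(0,1)$, $k\ge2$, $n\ge k^3$ and $1\le r\le k$. There is an adaptive monotone instance on $n$ elements, with $\gamma_{\ell',k'}\ge\gamma$ for all $\ell'$ and $k'$, such that*
$$\mathsf{GAP}_{k,r}\le C_\gamma\Big(\frac rk+\frac{r^2\ln k}{k\ln n}\Big),\qquad\text{where }C_\gamma=O\Big(\frac1{1-\gamma}\ln\frac3{1-\gamma}\Big).$$

For fixed $\gamma<1$, any constant approximation ratio therefore requires $\Omega(\min\{k,\sqrt{k\ln n/\ln k}\})$ rounds, even with unlimited computation. This is within $O(\sqrt{\ln k})$ of Corollary 1, and we leave the remaining factor open. Both theorems are proved in Appendix C.

## 6 Adaptive Influence Maximization and Feature Selection

Fujii & Sakaue (2019) bound the ratio for two adaptive monotone problems.

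- For influence maximization on a directed bipartite graph in the triggering model, their Theorem 3 gives $\gamma_{k,k}\ge(k+1)/2k$.
- For least-squares feature selection with independent, normalized random columns, their Corollary 2 gives $\gamma_{k,k}\ge\lambda_{\min,2k}$. Here $\lambda_{\min,2k}$ is the smallest eigenvalue of the Gram matrix of any set of at most $2k$ columns in any realization.

Since Corollary 1 uses the same parameter, both of their greedy guarantees carry over.

**Corollary 2.** *With $O(\epsilon^{-2}\sqrt{k\ln n})$ rounds, the policy of Corollary 1 achieves ratio $1-e^{-(k+1)/2k}-\epsilon$ for bipartite influence maximization in the triggering model, and ratio $1-e^{-\lambda_{\min,2k}}-\epsilon$ for adaptive feature selection.*

## 7 Related Work

**Comparison with Weitzman & Sabato (2024).** They extend the theorem of Fujii and Sakaue to non-greedy policies and to average-cost budgets, using a parameter called the maximal gain ratio. Their guarantees do not bound the number of rounds.

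**Comparison with Esfandiari et al. (2021).** For adaptive submodular functions, they prove that $O(\log n\log k)$ rounds suffice and that $\Omega(\log n)$ rounds can be necessary. Theorem 4 shows that their upper bound has no analogue for any fixed $\gamma<1$. They also show that batches of a fixed size can lose a factor nearly linear in that size. This is consistent with Theorem 1, which uses random batch sizes and requires $k$ to be large compared with $b^2\ln n$.

**Batch Policies.** The greedy rule within a batch is due to Chen & Krause (2013), who assume adaptive submodularity and compare mainly with the best batch policy. Tang & Yuan (2021) study batches for non-monotone adaptive submodular functions.

**Submodularity Ratio.** For deterministic objectives, (1) reduces to the ratio of Das & Kempe (2011). Harshaw et al. (2019) proved that the factor $1-e^{-\gamma}$ is optimal in the value oracle model.

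**Proof Techniques.** Charging losses to the entropy of the optimal action's posterior comes from the analysis of Thompson sampling by Russo & Van Roy (2016). We combine that idea with random observation times and a change of measure. The chain of hidden constraints in Theorem 4 is modeled on the lower bound of Nemirovski (1994) for parallel convex optimization.

## References

Balkanski, E. and Singer, Y. The adaptive complexity of maximizing a submodular function. *STOC*, 2018.

Chen, Y. and Krause, A. Near-optimal batch mode active learning and adaptive submodular optimization. *ICML*, 2013.

Das, A. and Kempe, D. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. *ICML*, 2011.

Esfandiari, H., Karbasi, A., and Mirrokni, V. Adaptivity in adaptive submodularity. *COLT*, 2021. arXiv:1911.03620.

Fujii, K. and Sakaue, S. Beyond adaptive submodularity: Approximation guarantees of greedy policy with adaptive submodularity ratio. *ICML*, 2019. arXiv:1904.10748.

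Golovin, D. and Krause, A. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *J. Artif. Intell. Res.*, 42:427–486, 2011.

Harshaw, C., Feldman, M., Ward, J., and Karbasi, A. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. *ICML*, 2019. arXiv:1904.09354.

Nemirovski, A. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 10(4):451–463, 1994.

Russo, D. and Van Roy, B. An information-theoretic analysis of Thompson sampling. *J. Mach. Learn. Res.*, 17, 2016.

Tang, S. and Yuan, J. Partial-adaptive submodular maximization. arXiv:2111.00986, 2021.

Weitzman, S. and Sabato, S. Adaptive combinatorial maximization: Beyond approximate greedy policies. *ALT*, 2024. arXiv:2404.01930.

# Appendices

## A Lemmas for the Batch Greedy Algorithm

In Appendices A, B and C.1, $f$ is adaptive monotone, $\gamma\in(0,1]$ is any number satisfying (1), and
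$$\kappa=\gamma/k,\qquad\Lambda=2b(b-1)\ln n.$$
Intervals of time are sets of integers.

### A.1 The Residual Value

By the tower property, the gain of a policy is the expected sum of its one-step expected gains. Adaptive monotonicity therefore implies that extending a policy never lowers its gain. We may thus assume that $\pi^*$ always selects exactly $k$ elements. Define
$$R(\psi)=\Delta(\pi^*|\psi)\ge0,\qquad\xi_\psi(v)=\tfrac1k\Pr(v\in E(\pi^*,\Phi)\mid\Phi\sim\psi).$$
Then $\xi_\psi$ is a probability vector. The first lemma restates the argument of Fujii and Sakaue from an arbitrary starting point.

**Lemma 1.** *Let $|\psi|\le\ell$.*

1. *$\sum_v\xi_\psi(v)\Delta(v|\psi)\ge\kappa R(\psi)$.*
2. *If running a policy $\sigma$ after $\psi$ leads to $\Psi'\supseteq\psi$, then $\mathbb E[R(\Psi')\mid\Phi\sim\psi]\ge R(\psi)-\Delta(\sigma|\psi)$.*
3. *If $h\le k$ and $|\psi|+h\le\ell$, then $h$ sequential greedy steps after $\psi$ gain at least $h\kappa R(\psi)/2$ in expectation.*

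*Proof.* Part 1 is (1) applied to $\pi^*$.

For part 2, the sum $\mathbb E[R(\Psi')\mid\Phi\sim\psi]+\Delta(\sigma|\psi)$ is the expected gain of $E(\sigma,\Phi)\cup E(\pi^*,\Phi)$ after $\psi$. This set is also selected by running $\pi^*$ and then $\sigma$, so its gain is at least $R(\psi)$.

For part 3, let $\Gamma_i$ be the gain of $i$ greedy steps. Parts 1 and 2 give $\Gamma_{i+1}-\Gamma_i\ge\kappa(R(\psi)-\Gamma_i)$. Hence $\Gamma_h\ge(1-e^{-h\kappa})R(\psi)\ge h\kappa R(\psi)/2$, since $h\kappa\le1$. ∎

Now consider a run of Algorithm 1. Let $\Psi_t$ record the true states of $S_t$, whether or not they have been observed. Let $\mathcal F_t$ be generated by $T\cap[0,t)$ and $(v_i,\Phi(v_i))_{i\le t}$. Given $\mathcal F_t$, the realization has law $p(\cdot|\Psi_t)$, and the coins for times $t,t+1,\dots$ are fresh and independent of it. Write
$$D_t(v)=\Delta(v|\Psi_t),\qquad R_t=R(\Psi_t),\qquad\xi_t=\xi_{\Psi_t}.$$
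The sequence $(\xi_t)$ is a martingale with respect to $(\mathcal F_t)$. Also write
$$g_t=\mathbb E[D_t(v_{t+1})],\qquad G_I=\sum_{t\in I}g_t,\qquad\rho_t=R_0-G_{[0,t)}.$$
The sequence $(\rho_t)$ is non-increasing, and Lemma 1(2) gives $\mathbb ER_t\ge\rho_t$. Moreover,
$$f_{\rm avg}(\pi)=f_{\rm avg}(\pi^*)-\rho_\ell,\qquad0\le\rho_0\le f_{\rm avg}(\pi^*).\tag{2}$$

### A.2 The Cost of Delayed Feedback

Let $s(t)=b\lfloor t/b\rfloor$, which is always an observation time.

**Lemma 2.** *For $t<\ell$ and every $\mathcal F_{s(t)}$-measurable probability vector $x$,*
$$g_t\ge\mathbb E\Big[\Big(1-\frac1b\Big)\langle x,D_t\rangle+\frac1b\|D_t\|_\infty\Big].$$

*Proof.* Condition on $T$ and on $\Psi_{t'}$, where $t'=\max(T\cap[0,t])\ge s(t)$. This fixes $x$ and $S_t$. The conditional mean of $D_t(v)$ is $\Delta(S_t\cup\{v\}|\Psi_{t'})-\Delta(S_t|\Psi_{t'})$. It is nonnegative and vanishes on $S_t$, so $v_{t+1}$ maximizes it over all of $V$. Therefore
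$$\mathbb E[D_t(v_{t+1})\mathbf 1_{t\notin T}]\ge\mathbb E[\langle x,D_t\rangle\mathbf 1_{t\notin T}].$$
If $t\in T$, then $D_t(v_{t+1})=\|D_t\|_\infty\ge\langle x,D_t\rangle$. The event $t\in T$ is independent of $\mathcal F_t$ and has probability at least $1/b$. The claim follows. ∎

**Lemma 3.** *Let $x,x'$ be probability vectors with $\mathrm{KL}(x\|x')<\infty$. Let $D\in\mathbb R^V_{\ge0}$ and $h=(1-\frac1b)\langle x',D\rangle+\frac1b\|D\|_\infty$. Then*
$$\langle x,D\rangle\le\big(1+2b\,\mathrm{KL}(x\|x')\big)\,h.$$

*Proof.* We may assume $\|D\|_\infty=1$. Put $\alpha=\langle x,D\rangle$, $\alpha'=\langle x',D\rangle$ and $y=(1-\alpha')/b$, so that $h=\alpha'+y$. We may assume $\alpha>h$, and then $0<y\le h$.

Apply the data processing inequality to the channel that maps $v$ to a Bernoulli variable of mean $D(v)$. Writing the binary divergence as an integral gives
$$\mathrm{KL}(x\|x')\ge\int_{\alpha'}^{\alpha}\frac{\alpha-z}{z(1-z)}\,dz\ge\frac{(\alpha-\alpha')^2}{2\alpha(1-\alpha')}.$$
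Consequently,
$$2b\alpha\,\mathrm{KL}(x\|x')\ge\frac{(\alpha-h+y)^2}{y}\ge\frac{(\alpha-h)^2}{h}+(\alpha-h)=\frac{\alpha(\alpha-h)}h.$$
Rearranging proves the lemma. ∎

The next lemma compares the algorithm with an arbitrary nonnegative vector martingale. Its total mass may be random, which lets us weight outcomes by their value.

**Lemma 4.** *Let $a$ be a multiple of $b$, and let $0\le a<a'\le\ell$. Let $(y_t)_{t\in[a,a')}$ be an $(\mathcal F_t)$-martingale in $\mathbb R_{\ge0}^V$. Put $M_t=\|y_t\|_1$, $\mu=\mathbb EM_a$ and $x_t=y_t/M_t$, with $x_t$ uniform if $M_t=0$. Let $I\subseteq[a,a')$, and suppose that random variables $u_t$ satisfy*
$$0\le u_t\le\min\{M_t,\langle x_t,D_t\rangle\}\qquad(t\in I).$$
*Then $U=\sum_{t\in I}\mathbb Eu_t$ satisfies*
$$U^2\le G_I\,(U+\mu\Lambda),\qquad\text{and hence}\qquad G_I\ge U-\mu\Lambda.$$

*Proof.* Let $H$ denote Shannon entropy, and put $e_t=\mathbb E[M_tH(x_t)]\in[0,\mu\ln n]$. For $s\le t$, the equality $y_s(v)=0$ implies $y_t(v)=0$ almost surely. Thus $\mathrm{KL}(x_t\|x_s)$ is finite whenever $M_t>0$, and we interpret $M_t\mathrm{KL}(x_t\|x_s)$ as zero otherwise. The martingale property gives
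$$\mathbb E[M_t\mathrm{KL}(x_t\|x_s)]=\mathbb E\sum_vy_t(v)\ln x_t(v)-\mathbb E\sum_vy_s(v)\ln x_s(v)=e_s-e_t.$$
In particular, $(e_t)$ is non-increasing.

Put $K_t=\mathrm{KL}(x_t\|x_{s(t)})$. In each block of times with the same $s(t)$, at most $b-1$ of the terms $e_{s(t)}-e_t$ are nonzero. Each is at most the decrease of $e$ over that block. Therefore
$$\sum_{t\in I}\mathbb E[M_tK_t]\le(b-1)\mu\ln n.\tag{3}$$

Let $h_t=(1-\frac1b)\langle x_{s(t)},D_t\rangle+\frac1b\|D_t\|_\infty$. Lemma 3 and the bounds on $u_t$ give
$$u_t^2\le h_t\,(u_t+2bM_tK_t).$$
Take square roots, sum over $t\in I$, take expectations, and apply the Cauchy–Schwarz inequality. Lemma 2 gives $\sum_{t\in I}\mathbb Eh_t\le G_I$, so (3) yields the first claim. The second follows from $U^2\ge(U-\mu\Lambda)(U+\mu\Lambda)$. ∎

### A.3 Rare Events

The following lemma charges the residual value on a rare event to the algorithm's gain in an earlier interval.

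**Lemma 5.** *Let $C,m\ge1$ be integers, and let $a-m$ be a nonnegative multiple of $b$. Suppose that $(C+2)m\le k$ and $a+(C+1)m\le\ell$. Let $t\in[a,a+m)$, and let $B\in\mathcal F_t$ satisfy $\Pr(B\mid\mathcal F_a)\le1/C$. Then*
$$m\kappa\,\mathbb E[R_t\mathbf 1_B]\le\frac{24}{\gamma C}\Big(1+\frac\Lambda m\Big)G_{[a-m,a)}.$$

*Proof.* Let $z(v)$ be the probability, given $\mathcal F_t$, that $v$ would be selected by $Cm$ sequential greedy steps started at $\Psi_t$. We take these steps to select new elements, so $\|z\|_1=Cm$. Define the $\mathcal F_t$-measurable quantities
$$Y=R_t\mathbf 1_B,\qquad w=\mathbf 1_{S_t\setminus S_{a-m}}+z/C.$$
The norm $N=\|w\|_1=t-a+2m$ is deterministic and at most $3m$. Put $\tau=\gamma C\kappa/24$. For $i\in[a-m,a)$, set
$$Z_i=\mathbb E[Y\mid\mathcal F_i],\qquad y_i=\frac\tau N\,\mathbb E[Yw\mid\mathcal F_i].$$
Then $(y_i)$ is a martingale with $M_i=\tau Z_i$. In the notation of Lemma 4, we claim that
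$$\langle x_i,D_i\rangle\ge M_i.\tag{4}$$

Fix $i$ and condition on $\mathcal F_i$. We may assume $Z_i>0$. Let $X=\langle w,D_i\rangle$. For $\theta>0$, consider the following randomized policy $\sigma$, run after $\Psi_i$.

1. It selects $v_{i+1},\dots,v_t$ as Algorithm 1 would, drawing the coins itself. It stops permanently before any selection that would bring the sum of $D_i$ over its selections above $\theta$.
2. If it reaches $\Psi_t$ and the event $B\cap\{X\le\theta\}$ holds, it makes $Cm$ sequential greedy steps.

The policy observes every element it selects, so it can evaluate the event in step 2. It makes at most $(C+2)m\le k$ selections. If $X\le\theta$, it does not stop early in step 1, because $w\ge\mathbf 1_{S_t\setminus S_i}$. Adaptive monotonicity and Lemma 1(3) therefore give
$$\Delta(\sigma|\Psi_i)\ge\frac{Cm\kappa}2\,\mathbb E[Y\mathbf 1_{X\le\theta}\mid\mathcal F_i].$$
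Since $\langle z,D_i\rangle\le CX$ and $i<a$, the right-hand side of (1) for $\sigma$ at $\Psi_i$ is at most
$$\theta+\mathbb E[\mathbf 1_B\mathbf 1_{X\le\theta}\langle z,D_i\rangle\mid\mathcal F_i]\le\theta+C\theta\Pr(B\mid\mathcal F_i)\le2\theta.$$
Hence (1) implies $\mathbb E[Y\mathbf 1_{X\le\theta}\mid\mathcal F_i]\le4\theta/(\gamma Cm\kappa)$ for every $\theta>0$. Integrating over $\theta$,
$$\mathbb E[YX\mid\mathcal F_i]=\int_0^\infty\mathbb E[Y\mathbf 1_{X>\theta}\mid\mathcal F_i]\,d\theta\ge\int_0^\infty\Big(Z_i-\frac{4\theta}{\gamma Cm\kappa}\Big)_+d\theta=\frac{\gamma Cm\kappa}8Z_i^2.$$
Thus $\langle x_i,D_i\rangle=\mathbb E[YX\mid\mathcal F_i]/(NZ_i)\ge\tau Z_i$, which proves (4).

Now apply Lemma 4 on $[a-m,a)$ with $u_i=M_i$. Here $\mu=\tau\,\mathbb EY$ and $U=m\mu$. We obtain $m\mu\le(1+\Lambda/m)G_{[a-m,a)}$, as required. ∎

## B Proofs for the Batch Greedy Algorithm

### B.1 Proof of Theorem 1

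Set
$$\delta=\frac\epsilon5,\qquad C=\Big\lceil\frac{48}{\gamma\delta}\Big\rceil,\qquad m=b\Big\lceil\frac{2Cb\ln n}\delta\Big\rceil.$$
Then $m\le4Cb^2\ln n/\delta$ and $C(C+2)\le(C+1)^2\le(50/\gamma\delta)^2$. The hypothesis on $b$ reads $b^2\ln n\le\gamma^2\delta^4\min\{k,\ell\}/10^4$. It follows that
$$C\Lambda\le\delta m,\qquad(C+2)m\le\delta\min\{k,\ell\},\qquad m\kappa\le\delta.\tag{5}$$
Let $J=\lfloor\ell/m\rfloor-C-1$, so that $Jm\ge(1-\delta)\ell$. Write $G_j=G_{[jm,(j+1)m)}$.

**Truncating the residual value.** Fix $j\in\{1,\dots,J\}$, put $a=jm$, and fix $t\in[a,a+m)$. Define
$$\lambda=\min\Big\{1,\frac{R_a}{\mathbb E[R_t\mid\mathcal F_a]}\Big\},\qquad B=\{\lambda R_t>CR_a\},$$
with $\lambda=1$ if the denominator is zero. Since $\mathbb E[\lambda R_t\mid\mathcal F_a]\le R_a$, Markov's inequality gives $\Pr(B\mid\mathcal F_a)\le1/C$. When $R_a=0$, this probability is zero. Lemma 1(2) gives
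$$\mathbb E[\lambda R_t]=\mathbb E\min\{R_a,\mathbb E[R_t\mid\mathcal F_a]\}\ge\mathbb ER_a-G_j.$$
Also, $\min\{CR_a,R_t\}\ge\lambda R_t-R_t\mathbf 1_B$. By (5) and the choice of $J$, Lemma 5 applies and $\Lambda\le m$. Since $48/(\gamma C)\le\delta$, we obtain
$$m\kappa\,\mathbb E\min\{CR_a,R_t\}\ge m\kappa(\mathbb ER_a-G_j)-\delta G_{j-1}.\tag{6}$$

**Gain in one interval.** Apply Lemma 4 on $[a,a+m)$ with
$$y_t=\kappa CR_a\,\xi_t,\qquad u_t=\kappa\min\{CR_a,R_t\}.$$
Its hypothesis holds by Lemma 1(1), and $\mu=\kappa C\,\mathbb ER_a$. Together with (6), this gives
$$G_j\ge m\kappa(\mathbb ER_a-G_j)-\delta G_{j-1}-\kappa C\Lambda\,\mathbb ER_a.$$
Using (5) and $\mathbb ER_a\ge\rho_{jm}$, we get
$$(1+\delta)G_j+\delta G_{j-1}\ge(1-\delta)m\kappa\rho_{jm}.$$
Since $\rho_{(j-1)m}=\rho_{jm}+G_{j-1}$ and $m\kappa\le\delta$, it follows that
$$(1+\delta)G_j+2\delta G_{j-1}\ge(1-\delta)m\kappa\rho_{(j-1)m}.\tag{7}$$

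**Solving the recursion.** If $\rho_\ell\le0$, the theorem follows from (2). Assume $\rho_\ell>0$, and define
$$P_j=\frac{(1+\delta)\rho_{jm}+2\delta\rho_{(j-1)m}}{1+3\delta}\qquad(1\le j\le J+1).$$
Then $0<\rho_{jm}\le P_j\le\rho_{(j-1)m}$. By (7), for $j\le J$,
$$P_j-P_{j+1}\ge\frac{1-\delta}{1+3\delta}\,m\kappa P_j\ge(1-4\delta)m\kappa P_j.$$
Therefore
$$\rho_\ell\le P_{J+1}\le e^{-(1-4\delta)\kappa mJ}\rho_0\le e^{-(1-5\delta)\kappa\ell}\rho_0.$$
Together with (2), this proves the theorem. ∎

### B.2 Proof of Theorem 2

The statement is trivial for $\gamma=0$, so let $\gamma>0$. Use the martingale $y_i=\kappa f_{\max}\xi_i$ on $[0,\ell)$, and take $u_i=\kappa R_i$. The hypothesis of Lemma 4 holds by Lemma 1(1) and $R_i\le f_{\max}$. With $I=[t,\ell)$, the lemma gives
$$\rho_t-\rho_\ell\ge\kappa\sum_{i=t}^{\ell-1}\rho_i-\kappa f_{\max}\Lambda.$$
Thus $A_t:=\rho_\ell-\kappa f_{\max}\Lambda+\kappa\sum_{i=t}^{\ell-1}\rho_i$ satisfies $A_t\le\rho_t$. Hence $A_{t+1}=A_t-\kappa\rho_t\le(1-\kappa)A_t$, and
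$$\rho_\ell-\kappa f_{\max}\Lambda=A_\ell\le(1-\kappa)^\ell\rho_0\le e^{-\kappa\ell}\rho_0.$$
The theorem follows from (2). ∎

### B.3 Proof of Corollary 1

We first impose a hard limit on the number of rounds.

**Lemma 6.** *Let $\ell=k$, $4\le r\le k$ and $b=\lceil4k/r\rceil$, so that $b\le5k/r$. Modify Algorithm 1 by replacing $T$ with $\{0\}$ whenever $|T|>r$. The modified algorithm uses at most $r$ rounds, and its value is smaller by at most $e^{-r/12}\mathrm{OPT}$.*

*Proof.* The set $T$ contains $\lceil k/b\rceil\le r/4+1\le r/2$ multiples of $b$. The number of its other members is binomial with mean at most $r/4$. The Chernoff bound gives $\Pr(|T|>r)\le e^{-r/12}$. For each fixed $T$, the algorithm belongs to $\Pi_k$, so its value lies in $[0,\mathrm{OPT}]$. ∎

Let $\gamma=\gamma_{k,k}$ and $r=\lceil5\cdot10^4\epsilon^{-2}\sqrt{k\ln n}\rceil$. If $r\ge k$, take $b=1$ and apply Theorem 2. Otherwise use the algorithm of Lemma 6, for which
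$$b\le\frac{(\epsilon/2)^2}{2500}\sqrt{\frac k{\ln n}}.$$
If $\gamma\le\epsilon/2$, the claimed ratio is negative and there is nothing to prove. If $\gamma>\epsilon/2$, Theorem 1 applies with error parameter $\epsilon/(2\gamma)$. It gives the ratio $1-e^{-\gamma+\epsilon/2}\ge1-e^{-\gamma}-\epsilon/2$. The limit on the rounds costs at most $e^{-r/12}\le\epsilon/2$ more. ∎

## C Proofs for Adaptivity Gaps

### C.1 Proof of Theorem 3

Let $\ell=k$, and let $\pi^*$ be optimal. Since $f\ge0$, a gain of $\alpha R_0$ with $\alpha\le1$ implies a value of at least $\alpha\,\mathrm{OPT}$. By Lemma 1(3), making $r$ sequential greedy steps gives
$$\mathsf{GAP}_{k,r}\ge\frac{\gamma r}{2k}.\tag{8}$$
Let $A\ge6$ be a constant depending only on $\gamma$, to be chosen below. If $r\le A\ln n$, then $r^2/(k\ln n)\le Ar/k$, and (8) proves the theorem.

Suppose that $r>A\ln n$, so that $k\ge r\ge4$. Take $b=\lceil4k/r\rceil$ and $m=\lfloor k/3\rfloor\ge k/5$. Apply Lemma 5 with $C=1$, $a=t=m$, and $B$ the whole probability space. With $G=G_{[0,m)}$, it gives
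$$m\kappa(R_0-G)\le\frac{24}\gamma\Big(1+\frac\Lambda m\Big)G.$$
We have $\gamma/5\le m\kappa\le1$ and $\Lambda\le50k^2\ln n/r^2$. Hence, for an absolute constant $c>0$,
$$G\ge\frac{\gamma^2R_0}{125(1+5\Lambda/k)}\ge c\gamma^2\min\Big\{1,\frac{r^2}{k\ln n}\Big\}R_0.$$
The minimum is at least $1/n$. Lemma 6 enforces $r$ rounds at a loss of at most $n^{-A/12}$ in the ratio. Choose $A$ so that this loss is at most $c\gamma^2/(2n)$ for all $n\ge2$. Then
$$\mathsf{GAP}_{k,r}\ge\frac{c\gamma^2}2\min\Big\{1,\frac{r^2}{k\ln n}\Big\}.$$
Combining this with (8) completes the proof. ∎

### C.2 Proof of Theorem 4

We may assume $r\le k/6$, since otherwise the bound is trivial for $C_\gamma\ge6$.

**The instance.** Set $\eta=(1-\gamma)/3$, $Q=k^2$, and
$$d_0=\Big\lfloor\frac{\log_kn-1}2\Big\rfloor,\quad d=\min\{d_0,r+1\},\quad w=\Big\lceil\frac{r+1}d\Big\rceil,\quad N=wd,\quad c=\Big\lfloor\frac k{2w}\Big\rfloor.$$
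Since $n\ge k^3$, we have $d_0\ge\max\{1,\frac15\log_kn\}$. It follows that
$$r+1\le N\le2r+1\le\frac k2,\qquad c\ge\frac k{4w},\qquad w\le1+\frac{10r\ln k}{\ln n}.\tag{9}$$

The ground set is $[w]\times[Q]^d\times[c]$, which has at most $k^{2d+1}\le n$ elements. We pad it to size $n$ with elements that belong to none of the sets below. Let $z_1=1$, and let $z_2,\dots,z_N$ be independent and uniform in $[Q]$. For $a\in[w]$ and $h\in[d]$, define
$$A_{(a-1)d+h}=\{(a,x,e):x_i=z_{(a-1)d+i}\text{ for all }i\le h\}.$$
Thus $A_i$ is determined by $z_1,\dots,z_i$. For each $a$, the $d$ corresponding sets are nested, and the smallest one, $A_{ad}$, has $c$ elements. Put $A_{N+1}=\emptyset$.

The state of $v$ is $(z_1,\dots,z_{\min\{i+1,N\}})$, where $i$ is the largest index with $v\in A_i$. The state is the empty sequence if there is no such index. In particular, observing an element of $A_i$ reveals $A_1,\dots,A_{i+1}$, and the realization determines $z$.

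Define weights $\omega_i=(1-\eta^2)\eta^{2(i-1)}$ for $i<N$, and $\omega_N=\eta^{2(N-1)}$. Their tails $\Omega_j=\sum_{i=j}^N\omega_i$ satisfy
$$\Omega_j=\eta^{2(j-1)},\qquad\omega_j\ge(1-\eta^2)\Omega_j\qquad(j\le N),$$
and $\Omega_{N+1}=0$. For a set $S$, let $j(S)$ be the least $j$ with $S\cap A_j=\emptyset$. Define
$$L(S)=\sum_{i<j(S)}\omega_i(1-\eta)^{|S\cap A_i|}+\Omega_{j(S)},\qquad f(S,\phi)=-\ln L(S).$$
We have $(1-\eta)^{|S|}\le L(S)\le1$, so $0\le f(S,\phi)\le|S|$.

**The adaptive submodularity ratio.** Fix $\psi$, and put $S=\mathrm{dom}(\psi)$ and $j=j(S)$. The set $A_1$ is fixed, and meeting $A_i$ reveals $A_{i+1}$. By induction, $\psi$ determines $j$ and $A_1,\dots,A_j$. It therefore determines the probability vector
$$\nu_i=\frac{\omega_i(1-\eta)^{|S\cap A_i|}}{L(S)}\quad(i<j),\qquad\nu_j=\frac{\Omega_j}{L(S)},$$
and the numbers $\nu(v)=\sum_{i\le j:\,v\in A_i}\nu_i$.

Fix $\phi\sim\psi$ and add a set $X\subseteq V\setminus S$. Put $m_i=|X\cap A_i|$. Each term of $L$ with $i<j$ is multiplied by $(1-\eta)^{m_i}$. The tail $\Omega_j$ is unchanged if $m_j=0$. If $m_j\ge1$, it is replaced by a quantity between
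$$\omega_j(1-\eta)^{m_j}\qquad\text{and}\qquad\Omega_j-\eta\omega_j.$$

For $X=\{v\}$, the upper estimate gives $L(S\cup\{v\})/L(S)\le1-\eta(1-\eta^2)\nu(v)$. Hence
$$\Delta(v|\psi)\ge\eta(1-\eta^2)\nu(v)\ge0\qquad(v\notin S).\tag{10}$$
In particular, $f$ is adaptive monotone.

For general $X$, put $q=(1-\eta)(1-\eta^2)$. The lower estimate and Jensen's inequality give
$$\frac{L(S\cup X)}{L(S)}\ge\sum_{i\le j}\nu_iq^{m_i}\ge q^{\sum_{v\in X}\nu(v)}.$$
Moreover, $\ln(1/q)\le\frac\eta{1-\eta}+\frac{\eta^2}{1-\eta^2}=\frac{\eta(1+2\eta)}{1-\eta^2}$. Combining these bounds with (10), we obtain
$$\sum_{v\in X}\Delta(v|\psi)\ge\frac{(1-\eta^2)^2}{1+2\eta}\big(f(S\cup X,\phi)-f(S,\phi)\big).$$
The coefficient is at least $(1-2\eta^2)(1-2\eta)\ge1-3\eta=\gamma$. Taking $X=E(\pi,\phi)\setminus S$ and averaging over $\phi\sim\psi$ proves (1) for every $\psi$ and every policy $\pi$.

**A sequential policy.** Select an element of $A_1$, then one of $A_2$, and so on, skipping sets that have already been met. This reveals $z$ within $N$ selections. Then select all elements of $A_d,A_{2d},\dots,A_{wd}$. The total number of selections is at most $N+wc\le k$, and every $A_i$ is met at least $c$ times. Hence
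$$\mathrm{OPT}\ge c\ln\frac1{1-\eta}\ge\frac{\eta k}{4w}.\tag{11}$$

**Policies with $r$ rounds.** It suffices to consider a deterministic $\pi\in\Pi_{k,r}$. Let it stop on any history of probability zero. We define a simulated run with a counter $j$, initially $1$. In each round, the states of the selected elements are computed as though $A_i$ were empty for all $i>j$. If the batch meets $A_j$, the counter then increases by one. The counter never exceeds $r+1\le N$.

Whether the simulation reaches a given history with counter $j$ depends only on $z_1,\dots,z_j$. Conditional on that history, the symbols $z_{j+1},\dots,z_N$ are therefore independent and uniform.

Call a selection made at counter $j$ *lucky* if it belongs to some $A_i$ with $i>j$. For $(a,x,e)$ to be lucky, a specified coordinate of $x$ must equal $z_{i'}$, where $i'=\max\{j+1,(a-1)d+1\}$. Each selection is thus lucky with conditional probability at most $1/Q$. The probability that any selection is lucky is at most $k/Q=1/k$.

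If no selection is lucky, the simulated and real runs coincide. The final set $S$ then misses $A_j$ for the final counter $j\le r+1$. So $L(S)\ge\Omega_{r+1}=\eta^{2r}$, and $f(S,\Phi)\le2r\ln(1/\eta)$. In every case $f(S,\Phi)\le k$. Therefore
$$f_{\rm avg}(\pi)\le2r\ln(1/\eta)+1\le3r\ln(1/\eta).$$
Together with (9) and (11), this gives
$$\mathsf{GAP}_{k,r}\le\frac{12\ln(1/\eta)}\eta\cdot\frac rk\Big(1+\frac{10r\ln k}{\ln n}\Big),$$
which proves the theorem. ∎
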